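# How Narrow Can a Robust Encoder Be? Sharp Width Thresholds for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarial contrastive learning (ACL) favor low-dimensional representations, but they do not say how far the dimension can fall before no robust encoder exists. We answer this question for Gaussian latent classes under $\ell_2$ attacks of radius $\varepsilon$, with a subexponential number $k$ of negatives. Let $S_m$ be the sum of the $m$ largest eigenvalues of the covariance of $\mathbb E[x\mid x^+]$. If $S_m$ exceeds $2\varepsilon^2$ by a constant factor, a linear encoder of width $m$ has vanishing adversarial risk. If it falls short by a constant factor, no encoder of that width, however nonlinear, asymptotically beats a constant one in hinge risk. The logistic risk deteriorates in steps: for instance discrimination with a clipped loss, its optimal value passes through $0,\log 2,\log 3,\dots,\log(k+1)$ at explicit widths. Linear projection stops being optimal when $\log k\gg\varepsilon^2$, where a ReLU bottleneck of width $O(\varepsilon\sqrt{\log k})$ suffices. We also give a lower bound for arbitrary distributions and all $\ell_r$ attacks.

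## 1 Introduction

ACL trains an encoder to match a perturbed anchor with its positive sample against $k$ negatives. Wen et al. [2024] bound its generalization gap by covering the perturbation set. The size of that cover depends on the input dimension, so they recommend projecting to a low-dimensional space (their Remarks 5 and 7), and they observe smaller gaps after projection.

A constant encoder, however, has no gap at all. The recommendation is useful only while the narrow class still contains an encoder of small adversarial risk. We therefore ask: **what is the smallest width at which ACL is possible, and can a nonlinear encoder be narrower than a linear projection?**

Our contributions are as follows.

- We find the critical width for Gaussian latent classes, including its leading constant. The lower bound is non-asymptotic and places no condition on depth, weights or Lipschitz constants. A linear encoder matches it.
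- We locate a sequence of further thresholds below the critical width. They govern top-$j$ retrieval and the logistic (InfoNCE) risk, as summarized in Table 1.
- We show that nonlinear encoders can be narrower than linear projections by an unbounded factor once $\log k\gg\varepsilon^2$. We also prove a width lower bound without the Gaussian assumption.

| Width $m/\varepsilon^2$ | Optimal hinge risk | Optimal clipped logistic risk |
|---|---|---|
| above $2$ | $0$ | $0$ |
| between $3/2$ and $2$ | $1$ | $\log 2$ |
| between $\frac{t+1}{t}$ and $\frac{t}{t-1}$, for $3\le t\le k$ | $1$ | $\log t$ |
| below $1+1/k$ | $1$ | $\log(k+1)$ |

Table 1: Limiting risks over all encoders of width $m$, for $x=x^+\sim\mathcal N(0,I_d)$, fixed $k\ge2$ and $m\to\infty$.

## 2 Related Work

**Adversarial Contrastive Learning.** We use the latent class model of Arora et al. [2019]. Zou and Liu [2023] and Wen et al. [2024] control the difference between the empirical and population adversarial risks in this model. We study the best population risk that a given width permits.

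**Embedding Dimension.** Weller et al. [2025], Bangachev et al. [2026] and Arvanitakis et al. [2026] study the dimension needed to realize prescribed retrieval patterns or triplet comparisons, without input perturbations. Hatami et al. [2023] use the Borsuk–Ulam theorem to bound the dimension needed to separate all near pairs from all far pairs. Our lower bounds concern average risk, so they must also apply to encoders that err on many tuples.

**Geometric Limits on Robustness.** Concentration of measure limits the robustness of classifiers [Fawzi et al., 2018; Mahloujifar et al., 2019]. So do couplings that move two classes to a common point [Bhagoji et al., 2019]. The closest work we know is that of Lui et al. [2018], who apply a waist inequality to bound the retrieval precision of Lipschitz dimension reductions. Their bound involves the Lipschitz constant and does not concern contrastive risk.

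Our main external tool is the Gaussian waist theorem of Gromov [2003], in the form proved by Akopyan and Karasev [2020]. The new step is to apply it conditionally on the centroid of several exchangeable anchors, which yields the sharp constants. The resulting fractions $1-1/t$ are familiar from multiple packing [Blachman and Few, 1963].

## 3 Adversarial Contrastive Learning with Limited Width

A latent class $c$ is drawn at random, and $x,x^+\in\mathbb R^d$ are drawn independently from $\mathcal D_c$. The $k$ negatives are drawn independently from the marginal law $\mathcal D$ of $x$. We write $y_0=x^+$ and $y_i=x_i^-$, and call $y_0,\dots,y_k$ the *keys*. The keys are i.i.d. with law $\mathcal D$.

For an encoder $f$ and a perturbation $\theta$ in $\mathcal B_r(\varepsilon)=\{\theta:\|\theta\|_r\le\varepsilon\}$, put
$$\tau_i(\theta)=f(x+\theta)^T\big(f(y_0)-f(y_i)\big),\qquad \widetilde{\mathcal E}(f)=\mathbb E\sup_{\theta\in\mathcal B_r(\varepsilon)}\ell\big(\tau_1(\theta),\dots,\tau_k(\theta)\big).$$
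We write $\widetilde{\mathcal E}_{\rm hin}$ when $\ell(\tau)=(1-\min_i\tau_i)_+$, and $\widetilde{\mathcal E}_{\log}$ when $\ell(\tau)=\log(1+\sum_ie^{-\tau_i})$. A constant encoder has risks $1$ and $\log(k+1)$.

For $1\le j\le k$, the *robust top-$j$ accuracy* is
$$\mathcal A_j(f)=\mathbb P\big(\#\{i\in[k]:\tau_i(\theta)\le0\}<j\ \text{ for every }\theta\in\mathcal B_r(\varepsilon)\big).$$
Chance level is $j/(k+1)$. For Gaussian data it is attained by the exponential of one coordinate, which ranks the keys without regard to the anchor.

**Definition 1 (Width).** Let $1\le m\le d$. The class $\mathcal F_m^{\rm out}$ consists of all Borel maps $\mathbb R^d\to\mathbb R^m$. The class $\mathcal F_m^{\rm bot}$ consists of all maps $h\circ\phi$, where $\phi:\mathbb R^d\to\mathbb R^m$ is continuous and $h$ is Borel with any finite output dimension. Their union $\mathcal F_m$ is the class of encoders of width $m$.

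Thus $\mathcal F_m$ contains every feed-forward network with continuous activations and a layer of at most $m$ units. It also contains every model applied after a linear projection to $\mathbb R^m$.

**Assumption 1.** The attack norm is $r=2$, $c\sim\mathcal N(0,C)$ and $\mathcal D_c=\mathcal N(c,N)$, where $C\succ0$ and $N\succeq0$ commute.

Put $\Sigma=C+N$, $\Gamma=C\Sigma^{-1}$ and $M=C\Sigma^{-1}C$. Then $\mathbb E[x\mid x^+]=\Gamma x^+$ has covariance $M$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, and define
$$S_m=\sum_{l\le m}\lambda_l,\qquad \alpha=\frac{\varepsilon^2}{S_m},\qquad \kappa=\frac{\|\Sigma\|_{\rm op}}{S_m}.$$
The case $N=0$, where $x^+=x$, is *instance discrimination*. Commutativity is used only in the upper bounds.

## 4 Theoretical Analysis of the Width

Assumption 1 holds throughout this section. All proofs are in the Supplementary Material.

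### 4.1 A Lower Bound for Every Encoder

Let $K_f(x)$ be the convex hull of $f(x+\mathcal B_r(\varepsilon))$. For i.i.d. standard normal variables $g_l$, define
$$\delta_t=\mathbb P\Big(\big(1-\tfrac1t\big)\sum_{l\le m}\lambda_lg_l^2\ge\varepsilon^2\Big).$$
We give each key its own anchor by setting
$$w=x-\Gamma y_0,\qquad x_i=w+\Gamma y_i,\qquad v_t=\frac1t\sum_{i=0}^{t-1}x_i. \tag{1}$$
Then $x_0=x$. The next lemma finds one feature vector that lies in the hulls of $t$ of these anchors.

**Lemma 1.** *Let $f\in\mathcal F_m$, $2\le t\le k+1$ and $\delta>\delta_t$. Conditionally on $v_t$, the keys $y_0,\dots,y_{t-1}$ are exchangeable. For each value of $v_t$ there is a vector $p$ such that*
$$\mathbb P\big(p\in K_f(x_i)\mid v_t\big)\ge1-\delta\qquad\text{for all }0\le i<t.$$
*If $f\in\mathcal F_m^{\rm bot}$, then $K_f(x_i)$ may be replaced by $f(x_i+\mathcal B_2(\varepsilon))$.*

**Theorem 1.** *For every $f\in\mathcal F_m$ and $2\le t\le k+1$,*
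$$\widetilde{\mathcal E}_{\rm hin}(f)\ge1-2\delta_2,\qquad \widetilde{\mathcal E}_{\log}(f)\ge\log t-\delta_t\log(et).$$
*The second bound persists if the loss is clipped at any level $B\ge\log(et)$. If $j=1$ or $f\in\mathcal F_m^{\rm bot}$, then also*
$$\mathcal A_j(f)\le\frac{j}{k+1}+\big((j+1)\delta_{j+1}\big)^{1/(j+1)}.$$
*Finally, if $\alpha\ge1-1/t+\eta$ with $0<\eta\le1$, then $\delta_t\le e^{-\eta^2/(16\kappa)}$.*

### 4.2 The Sharp Thresholds

Consider a sequence of problems, in which all parameters may vary, such that
$$\kappa\log(2k)\to0,\qquad \alpha\to\alpha_0\in[0,\infty). \tag{2}$$

**Theorem 2.** *Under (2), the following statements hold. All linear encoders below have $m$ outputs.*

1. *If $\alpha_0<1/2$, a linear encoder has hinge and logistic risks tending to $0$. If $\alpha_0>1/2$, then $\inf_{\mathcal F_m}\widetilde{\mathcal E}_{\rm hin}\to1$ and $\inf_{\mathcal F_m}\widetilde{\mathcal E}_{\log}\ge\log2-o(1)$.*
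2. *Fix $j$. If $\alpha_0<j/(j+1)$, a linear encoder has $\mathcal A_j\to1$. If $\alpha_0>j/(j+1)$, then $\sup_{\mathcal F_m^{\rm bot}}\mathcal A_j=j/(k+1)+o(1)$. For $j=1$ the supremum may be taken over $\mathcal F_m$.*
3. *Fix $k$. If $\alpha_0<k/(k+1)$, a linear encoder has $\limsup\widetilde{\mathcal E}_{\log}<\log(k+1)$. If $\alpha_0>k/(k+1)$, then $\inf_{\mathcal F_m}\widetilde{\mathcal E}_{\log}\to\log(k+1)$.*

**Remark 1.** For $\Sigma=I$ and $C=\rho I$, the critical width is $2\varepsilon^2/\rho^2$. An attack whose radius is a fixed fraction of the typical input norm therefore forces a width proportional to $d$. Without an attack, $m\gg\rho^{-2}\log(2k)$ is enough.

**Remark 2.** In this example, the waist theorem applied directly to the law of $x$ rules out only widths below $\varepsilon^2$. Conditioning on $v_t$ recovers the missing factor $2/\rho^2$, which can be arbitrarily large.

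The lower bounds $\log t$ in Theorem 1 form a staircase. For instance discrimination, every step is attained. As in Wen et al. [2024], we take the loss to be bounded.

**Theorem 3.** *Assume (2) with $N=0$ and $k$ fixed. Clip the logistic loss at a fixed level $B\ge\log(e(k+1))$, and suppose $\alpha_0\notin\{\frac12,\frac23,\dots,\frac k{k+1}\}$. Then*
$$\inf_{f\in\mathcal F_m}\widetilde{\mathcal E}_{\log}(f)\to\log J,\qquad J=\begin{cases}\min\{k+1,\lfloor(1-\alpha_0)^{-1}\rfloor\},&\alpha_0<1,\\ k+1,&\alpha_0\ge1.\end{cases}$$

**Remark 3.** The two losses fail at different widths. For $1/2<\alpha_0<k/(k+1)$, a constant encoder is asymptotically optimal for the hinge loss. In the same range, the logistic loss still strictly prefers an informative encoder.

## 5 Explicit Bounds in Other Regimes

### 5.1 Many Negative Samples

For isotropic data near the threshold, (2) says that $\log k\ll\varepsilon^2$. On the other side of this scale, linear projection is no longer optimal.

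**Theorem 4.** *Let Assumption 1 hold with $C=I$ and $N=0$. Let $\varepsilon\ge1$ and $L=\varepsilon^{-2}\log k\ge1$. There is an absolute constant $c_0$ with the following properties.*

1. *If $d\ge\varepsilon^2e^{c_0\sqrt L}$, there is $f\in\mathcal F_m^{\rm bot}$ with $m\le c_0\varepsilon\sqrt{\log k}$, $\sup_z\|f(z)\|_2\le25$ and $\widetilde{\mathcal E}_{\rm hin}(f)\le e^{-\varepsilon\sqrt{\log k}}$.*
2. *If $f(z)=h(Wz)$ with $W\in\mathbb R^{m\times d}$ and $h$ Borel, and $\widetilde{\mathcal E}_{\rm hin}(f)\le1/2$, then $(1+2\sqrt m/\varepsilon)^m\ge(k+1)/4$.*

**Remark 4.** As $L\to\infty$, a linear projection needs width $\Omega(\varepsilon^2L/\log L)$, whatever model follows it. One ReLU layer with biases, placed before the projection, lowers this to $O(\varepsilon^2\sqrt L)$. The construction combines threshold filters, as in Becker et al. [2016], with the recovery of sparse nonnegative vectors from moments [Donoho and Tanner, 2005]. We do not control the conditioning of its decoder.

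### 5.2 General Distributions and Attacks

We now drop Assumption 1. Define $e^{-\Psi}$ as the supremum of $\mathcal D(A)\mathcal D(A')$ over Borel sets such that $\|a-a'\|_r>\varepsilon$ for all $a\in A$ and $a'\in A'$.

**Theorem 5.** *In any latent class model and for any $r\in[1,\infty]$, let $f\in\mathcal F_m^{\rm out}$ and $\delta=4^me^{-\Psi}$. Then*
$$\widetilde{\mathcal E}_{\rm hin}(f)\ge1-2\delta,\qquad \widetilde{\mathcal E}_{\log}(f)\ge\log(k+1)-\delta\log\big(e(k+1)\big).$$

**Remark 5.** If $\mathcal D$ is concentrated in the sense that $\Psi\ge\varepsilon^2/(4\sigma^2)$, then hinge risk at most $1/2$ requires output dimension at least $\varepsilon^2/(6\sigma^2)-1$. The proof uses Yao–Yao partitions, which Alon et al. [2005] applied to sign patterns of inner products.

## 6 Conclusions

Reducing the dimension in ACL has a sharp limit. For Gaussian latent classes with subexponentially many negatives, the limit is $S_m=2\varepsilon^2$, and nonlinearity does not move it. With many more negatives, nonlinearity gives an unbounded saving.

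Two questions remain open. Between the outer thresholds, we determine the logistic risk exactly only in the setting of Theorem 3. We also do not know whether the width $O(\varepsilon\sqrt{\log k})$ in Theorem 4 is optimal among nonlinear encoders.

## Supplementary Material

Unmarked norms are Euclidean. Suprema of Borel functions over $\theta$ are universally measurable, so all risks are well defined. We use three known results.

**(W) Gaussian waist** [Akopyan and Karasev, 2020, Theorem 1.1]. Let $X$ be Gaussian in $\mathbb R^d$ with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. Let $\phi:\mathbb R^d\to\mathbb R^m$ be continuous, with $m\le d$. There is $p$ such that, for all $R>0$,
$$\mathbb P\big(\operatorname{dist}(X,\phi^{-1}(p))\le R\big)\ge\mathbb P\Big(\sum_{l\le m}\sigma_l^2g_l^2\le R^2\Big).$$

**(Y) Yao–Yao partition** [Lehec, 2009, Theorem 3 and Proposition 4]. For a probability measure with a density on $\mathbb R^m$, there are $2^m$ closed cones, each of mass $2^{-m}$, with a common apex $p$. Every closed half-space containing $p$ contains one of these cones.

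**(Q) Quadratic tails.** If real numbers $\omega_l$ satisfy $\sum_l\omega_l^2\le\kappa$ and $\max_l|\omega_l|\le\kappa$, then for $s>0$,
$$\mathbb P\Big(\sum_l\omega_l(g_l^2-1)\ge s\Big)\le e^{-\min(s,s^2)/(16\kappa)}.$$
This is the Chernoff bound with $\log\mathbb Ee^{u(g^2-1)}\le2u^2$ for $|u|\le1/4$.

### A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $\operatorname{Cov}(w,y_0)=C-\Gamma\Sigma=0$, so $w$ is independent of all the keys. Let $\bar y$ be the mean of $y_0,\dots,y_{t-1}$. The vector $v_t=w+\Gamma\bar y$ is symmetric in these keys, which proves conditional exchangeability. For $i<t$, the vector $x_i-v_t=\Gamma(y_i-\bar y)$ is independent of $(w,\bar y)$. Hence
$$x_i\mid v_t\ \sim\ \mathcal N\big(v_t,(1-1/t)M\big), \tag{3}$$
and this law is the same for all $i<t$.

We may assume $\varepsilon>0$, since otherwise $\delta_t=1$. If $f=h\circ\phi\in\mathcal F_m^{\rm bot}$, apply (W) to $\phi$ and the law (3) with $R=\varepsilon$. The image under $h$ of the resulting point is the required $p$.

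Now let $f\in\mathcal F_m^{\rm out}$. The sum $\sum_{l\le m}\lambda_lg_l^2$ has a continuous law, so there is $R\in(0,\varepsilon)$ with
$$\mathbb P\Big((1-1/t)\sum_{l\le m}\lambda_lg_l^2>R^2\Big)\le\delta.$$
Take a locally finite continuous partition of unity $(\chi_a)$ on $\mathbb R^d$, with $\chi_a$ supported within distance $\varepsilon-R$ of a point $z_a$. The map $\phi(z)=\sum_a\chi_a(z)f(z_a)$ is continuous. Moreover, $\phi(z)\in K_f(x')$ whenever $\|z-x'\|\le R$. Applying (W) to $\phi$ and (3) finishes the proof. ∎

**Lemma 2.** *Let the tuple have any law under which $y_0,\dots,y_{t-1}$ are exchangeable, where $t\ge2$. Suppose a fixed vector $p$ lies in the closure of $K_f(x)$ with probability at least $1-\delta$. Then the hinge risk is at least $1-2\delta$. The logistic risk, even when clipped at $B\ge\log(et)$, is at least $\log t-\delta\log(et)$.*

**Proof.** Call the event $E$, and put $s_i=p^Tf(y_i)$. Both unclipped losses are convex and continuous in the anchor's feature vector. On $E$, their suprema over $\theta$ are therefore at least their values at $p$. Clipping preserves this inequality.

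The hinge loss at $p$ is at least $\psi(s_0-s_1)$, where $\psi(u)=\min\{2,(1-u)_+\}$. Since $\psi(u)+\psi(-u)=2$, exchangeability gives $\mathbb E\psi(s_0-s_1)=1$. Discarding $E^c$ costs at most $2\delta$.

Next put $\pi=e^{s_0}/\sum_{i<t}e^{s_i}$, so that $\mathbb E\pi=1/t$. The logistic loss at $p$ is at least $-\log\pi\ge\log(et)-t\pi$. The last expression is at most $B$, so it also bounds the clipped loss from below. The risk is thus at least $(1-\delta)\log(et)-t\,\mathbb E\pi$, as claimed. ∎

**Proof of Theorem 1.** By Lemma 1, we can apply Lemma 2 to the conditional law given each value of $v_t$. Integrating and letting $\delta\downarrow\delta_t$ gives the risk bounds. The conditional risks do not involve $p$, so no measurable choice of $p$ is needed.

For the accuracy, note that each tuple $(x_i,y_i,(y_l)_{l\ne i})$ has the law of the original tuple. Let $G\subseteq\{0,\dots,k\}$ be the set of indices whose tuple satisfies the event defining $\mathcal A_j$. Then $\mathcal A_j(f)=\mathbb E|G|/(k+1)$.

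Apply Lemma 1 with $t=j+1$. With conditional probability at least $1-(j+1)\delta$, its event holds for all $i\le j$. Choose the index $i\le j$ that minimizes $p^Tf(y_i)$.

- If $f\in\mathcal F_m^{\rm bot}$, some perturbation of $x_i$ has feature $p$. At least $j$ other keys then score at least as high as $y_i$, so $i\notin G$.
- If $j=1$ and $i\in G$, then $y_i$ strictly wins at every point of $f(x_i+\mathcal B_2(\varepsilon))$. It then strictly wins at their convex combination $p$, a contradiction.

By symmetry, each set of $j+1$ indices lies in $G$ with probability at most $(j+1)\delta_{j+1}$. Counting ordered tuples of distinct indices gives
$$\mathbb E(|G|-j)_+^{j+1}\le\mathbb E\big[|G|(|G|-1)\cdots(|G|-j)\big]\le(k+1)^{j+1}(j+1)\delta_{j+1}.$$
Jensen's inequality yields the bound on $\mathcal A_j$.

Finally, if $\alpha\ge1-1/t+\eta$, the event defining $\delta_t$ implies $\sum_{l\le m}(\lambda_l/S_m)(g_l^2-1)\ge\eta$. Since $\lambda_1\le\|\Sigma\|_{\rm op}$, (Q) applies. ∎

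### B Proof of Theorem 2

The impossibility statements follow from Theorem 1, because $\kappa\to0$. The baseline encoders of Section 3 attain the stated values. It remains to construct the linear encoders, and for this we may assume $\alpha\le1$.

**The encoder.** Work in a common orthonormal eigenbasis of $C$ and $N$, ordered so that $M=\operatorname{diag}(\lambda_l)$. Let $P$ retain the first $m$ coordinates, and set
$$f_\beta(z)=\sqrt{\beta/S_m}\,P\Gamma^{1/2}z,\qquad a_i=\frac{P\Gamma y_i}{\sqrt{S_m}},\qquad b=\frac{Pw}{\sqrt{S_m}}.$$
Then $\tau_i(\theta)=\beta\langle a_0+b+\theta',a_0-a_i\rangle$, where $\theta'=P\theta/\sqrt{S_m}$ has norm at most $\sqrt\alpha$.

**Concentration.** Let $\Delta$ be the largest of the numbers $|\langle a_i,a_l\rangle-\mathbf 1_{i=l}|$ and $|\langle b,a_i\rangle|$. The vectors $b,a_0,\dots,a_k$ are independent and have independent coordinates. The $l$-th coordinate of $a_i$ has variance $\lambda_l/S_m$, and that of $b$ has variance at most $\kappa$.

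A product of independent standard normals has the law of $(g_1^2-g_2^2)/2$. Hence (Q) applies to each of these inner products after centering, with either sign, and
$$\mathbb P(\Delta\ge s)\le(k+3)^2e^{-\min(s,s^2)/(16\kappa)}.$$
Integrating this tail and using (2) gives
$$\mathbb E\Delta^2\to0,\qquad \kappa^{-1}\mathbb E(\Delta-s)_+\to0\quad\text{for each fixed }s>0. \tag{4}$$

**The margin.** For a set $I$ of $j$ negatives, put $u=a_0-\frac1j\sum_{i\in I}a_i$. Then
$$\langle a_0+b,u\rangle\ge1-4\Delta,\qquad \|u\|\le\sqrt{1+1/j+4\Delta}\le\sqrt{1+1/j}+2\Delta.$$
Thus, simultaneously for all $I$ and $\theta$,
$$\frac1j\sum_{i\in I}\tau_i(\theta)\ge\beta(\gamma_j-6\Delta),\qquad \gamma_j=1-\sqrt{\alpha(1+1/j)}. \tag{5}$$
The same estimates give $\|\tau(\theta)\|_\infty\le\beta(3+6\Delta)$.

*Part 1.* Here $\gamma_1$ has a positive limit. Take $\beta=1/\kappa$. Both losses are nonincreasing in each coordinate and $1$-Lipschitz in the supremum norm. By (5),
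$$\widetilde{\mathcal E}(f_\beta)\le\ell\Big(\frac{\gamma_1}{2\kappa}\mathbf 1\Big)+\frac1\kappa\,\mathbb E\Big(6\Delta-\frac{\gamma_1}2\Big)_+.$$
The first term tends to zero by (2), and the second by (4).

*Part 2.* Here $\gamma_j$ has a positive limit, so $6\Delta<\gamma_j$ with probability tending to one. On that event, (5) shows that no perturbation makes $j$ margins nonpositive.

*Part 3.* Let $\gamma=\lim\gamma_k>0$. For the logistic loss, the second derivative of $s\mapsto\ell(s\tau)$ is a variance of the numbers $0,\tau_1,\dots,\tau_k$. Taylor's formula therefore gives
$$\ell(\tau)\le\log(k+1)-\frac1{k+1}\sum_i\tau_i+\frac12\|\tau\|_\infty^2.$$
By (4) and (5), $\limsup\widetilde{\mathcal E}_{\log}(f_\beta)\le\log(k+1)-\beta\gamma/2+9\beta^2/2$. At $\beta=\gamma/18$, this equals $\log(k+1)-\gamma^2/72$. ∎

### C Proof of Theorem 3

The lower bound is trivial for $J=1$, and otherwise follows from Theorem 1 with $t=J$. If $J=k+1$, a constant encoder attains it.

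Let $J\le k$, so that $\alpha_0<J/(J+1)$. Choose $\zeta>0$ with
$$R:=\sqrt{\alpha_0}+3\zeta<\sqrt{J/(J+1)}.$$
Use the notation of Section B, where now $\Gamma=I$ and $b=0$. Put $\phi(z)=Pz/\sqrt{S_m}$, so that $\phi(y_i)=a_i$.

Partition the ball of radius $3$ in $\mathbb R^m$ into finitely many Borel cells of diameter at most $\zeta$. Call two cells adjacent if their distance is at most $\sqrt{\alpha_0}+\zeta$. Let $H$ be the adjacency matrix, with ones on the diagonal.

Fix $\beta>0$. For large enough $\xi\ge0$, the matrix $\beta H+\xi I$ is positive semidefinite, so it is the Gram matrix of vectors indexed by the cells. Let $h$ send each cell to its vector and vanish outside the ball. Take $f=h\circ\phi$.

With probability tending to one, $\Delta<1/4$ and $J/(J+1)-2\Delta>R^2$. Work on this event, far enough along the sequence that $\sqrt\alpha\le\sqrt{\alpha_0}+\zeta$. For any perturbation, $z=\phi(x+\theta)$ and all the $a_i$ lie in the ball. We make three observations.

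- The cells of $z$ and $a_0$ are adjacent, so the positive scores at least $\beta$.
- No negative shares the cell of $z$, since $\|a_i-a_0\|\ge\sqrt{2-4\Delta}>R$. Each negative therefore scores $\beta$ or $0$.
- A key in a cell adjacent to that of $z$ lies within distance $R$ of $z$. At most $J$ keys can do so, because any set $I$ of $J+1$ keys satisfies
$$\frac1{J+1}\sum_{i\in I}\|z-a_i\|^2\ge\frac1{J+1}\sum_{i\in I}\|a_i\|^2-\Big\|\frac1{J+1}\sum_{i\in I}a_i\Big\|^2\ge\frac J{J+1}-2\Delta>R^2.$$

So at most $J-1$ negatives score $\beta$, and the loss is at most $\log(J+ke^{-\beta})$. The complementary event contributes $B\cdot o(1)$. Take the limit along the sequence, and then let $\beta\to\infty$. ∎

### D Proof of Theorem 4

**Part 1.** For a standard normal $g$, set
$$T=6L^{1/4},\quad \nu=\lceil\varepsilon^2T^2\rceil,\quad q=\mathbb P(g>T+2/T),\quad D=\lceil8\nu/q\rceil,\quad s=613\nu.$$
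For a suitable $c_0$ we have $D\le\varepsilon^2e^{c_0\sqrt L}\le d$ and $2s+1\le c_0\varepsilon\sqrt{\log k}\le d$. Define
$$u(z)=\big((z_a-T)_+\big)_{a=1}^D,\qquad \phi(z)=\Big(\sum_{a=1}^Da^i\,u(z)_a\Big)_{i=0}^{2s}.$$
Let $f(z)_a=\nu^{-1/2}\min\{1,Tu(z)_a\}$ if $u(z)$ has at most $s$ nonzero entries. Otherwise let $f(z)=0$. Then $\|f(z)\|^2\le613$ and all scores are nonnegative, so the hinge loss is at most $614$.

*The encoder factors through $\phi$.* Suppose $u,u'\ge0$ have the same moments of orders $0,\dots,2s$, and $u'$ has at most $s$ nonzero entries. Summing both against the polynomial $a\mapsto\prod_{a'\in\operatorname{supp}u'}(a-a')^2$ shows that $\operatorname{supp}u\subseteq\operatorname{supp}u'$. Invertibility of the Vandermonde matrix then gives $u=u'$.

So $\phi(z)$ determines whether $u(z)$ is $s$-sparse and, if it is, determines $u(z)$. The recovery map is linear on each of finitely many closed cones, and hence Borel. Thus $f\in\mathcal F_{2s+1}^{\rm bot}$.

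*A likely event.* In the rest of this part, $x_a$ denotes the $a$-th coordinate of the anchor. Let
$$U=\{a\le D:x_a>T+2/T\},\qquad V=\{a\le D:x_a>T-1/T\}.$$
The Gaussian hazard rate at $z>0$ is at most $z+1/z$. Since $T\ge6$, this gives $\mathbb P(g>T-1/T)\le e^{3.5}q\le34q$. Hence $\mathbb E|U|\in[8\nu,9\nu]$ and $\mathbb E|V|\le306\nu$. By Chernoff's bounds, $|U|\ge4\nu$ and $|V|\le612\nu$ except with probability $2e^{-\nu}$.

Given such an anchor, the probability that some negative exceeds $T$ on at least $\nu$ coordinates of $V$ is at most
$$k\binom{612\nu}{\nu}e^{-\nu T^2/2}\le ke^{-\nu T^2/4}\le e^{-\nu}.$$
Here we used $\log(612e)\le T^2/4$ and $\nu T^2/8\ge\max\{\log k,\nu\}$.

*The attack.* Exclude these failures. Any $\theta$ with $\|\theta\|\le\varepsilon$ has at most $\nu$ coordinates of size at least $1/T$. The support of $u(x+\theta)$ lies in the union of those coordinates and $V$, so it has size at most $s$.

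On at least $3\nu$ coordinates of $U$, both $f(x+\theta)$ and $f(x)$ equal $\nu^{-1/2}$. The positive therefore scores at least $3$. Each negative shares at most $2\nu$ nonzero coordinates with $f(x+\theta)$, so it scores at most $2$. The hinge loss is zero. Consequently
$$\widetilde{\mathcal E}_{\rm hin}(f)\le3\cdot614\,e^{-\nu}\le e^{-\varepsilon\sqrt{\log k}},$$
because $\nu\ge36\varepsilon\sqrt{\log k}\ge36$.

**Part 2.** Let $\Pi$ be the orthogonal projection onto the row space of $W$. Call $i\in\{0,\dots,k\}$ good if $\|\Pi y_i\|\le2\sqrt m$ and the tuple $(y_i,y_i,(y_l)_{l\ne i})$ has adversarial hinge loss below $1$. By Markov's inequality, each index is good with probability at least $1-\frac14-\frac12=\frac14$.

Suppose two good indices $i\ne l$ satisfy $\|\Pi(y_i-y_l)\|\le2\varepsilon$. The perturbations $\pm\Pi(y_l-y_i)/2$ give their anchors a common feature $p$. Then $p^T(f(y_i)-f(y_l))$ would be both positive and negative, which is impossible.

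The good projections are therefore $2\varepsilon$-separated in a ball of radius $2\sqrt m$ and dimension at most $m$. Comparing volumes, there are at most $(1+2\sqrt m/\varepsilon)^m$ of them. Taking expectations proves the claim. ∎

### E Proof of Theorem 5

Assume $\delta<1$. For $0<\zeta\le1$, add to $f(x)$ an independent vector that is uniform in the ball of radius $\zeta$. Apply (Y) to the resulting law, obtaining cones $Q_i$ with apex $p_\zeta$.

Each set $A_i=\{z:\operatorname{dist}(f(z),Q_i)\le\zeta\}$ has $\mathcal D(A_i)\ge2^{-m}$. By the definition of $\Psi$ and inner regularity, $x+\mathcal B_r(\varepsilon)$ misses $A_i$ with probability at most $2^me^{-\Psi}$. So with probability at least $1-\delta$ it meets every $A_i$.

On that event, the closed $\zeta$-neighborhood of $K_f(x)$ is convex and meets every cone. It must contain $p_\zeta$. Otherwise a closed half-space containing $p_\zeta$ would be disjoint from it, and by (Y) that half-space contains a cone. Thus
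$$\mathbb P\big(\operatorname{dist}(p_\zeta,K_f(x))\le\zeta\big)\ge1-\delta. \tag{6}$$

The half-space $\{u:\langle u-p_\zeta,p_\zeta\rangle\ge0\}$ contains a cone, so $\mathbb P(\|f(x)\|\ge\|p_\zeta\|-1)\ge2^{-m}$. The points $p_\zeta$ are therefore bounded, and they converge to some $p$ along a sequence $\zeta\to0$.

With probability at least $1-\delta$, the event in (6) occurs infinitely often along this sequence. In that case $p$ lies in the closure of $K_f(x)$. The keys are i.i.d., so Lemma 2 with $t=k+1$ completes the proof. ∎
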